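# Known and hidden groups of predictors in multiple-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-wise dimension reduction takes a partition of the predictors as given. We ask how much this information is worth, and how much of its value remains if we know only that some partition exists. For normal predictors, any link and any polynomial level of sparsity, we give formulas for the sample-size exponent when the groups are known, hidden or absent. Each exponent is attained by a polynomial-time estimator that also selects variables consistently, and is matched by low-degree and statistical query lower bounds. Known groups can save an arbitrarily large power of the dimension. So can three hidden groups, which the estimator exploits by shrinking the rows of a partial estimate. In dense models, two hidden groups never change the exponent.

## 1. Introduction

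Sufficient dimension reduction (Li [13]) seeks a few linear combinations $B^\top X$ of a predictor $X\in\mathbb R^p$ that carry all its information about a response $Y$. When the predictors come in groups, one may require each combination to involve a single group. Li, Li and Zhu [14] introduced this model, and Guo et al. [7] described it through direct sum envelopes. Wang, Xu and Zhu [20] added variable selection by giving each row of an initial estimate its own shrinkage factor. For fixed $p$, they proved selection consistency and root-$n$ consistency.

In [20] the grouping is given, and its benefit is attributed to the smaller number of parameters. With a fixed number of indices and groups of comparable size, that saving is only a constant factor. We ask whether the grouping is worth more to an estimator that must be computed in polynomial time, and whether that estimator has to know the groups. As far as we know, neither question has been studied.

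Without groups, the problem is well understood for normal predictors. Damian et al. [4] found the sample-size exponent for a single index. Damian, Lee and Bruna [3] showed that for several indices, order $p^{\max(1,k^*/2)}$ observations suffice, where $k^*$ is the *generative leap* of the link. They matched this with a low-degree lower bound. Related results appear in [5, 11, 17], and Chen et al. [2] treated sparse single-index models. Gains from other kinds of prior information are studied in [1, 16, 19].

An example shows what changes with groups. Take three groups with dense indices $Z_1,Z_2,Z_3$, and a binary response with

$$P(Y=1\mid X)=\frac12+c\Big\{\phi_2\Big(\frac{Z_1+Z_2+Z_3}{\sqrt3}\Big)+\phi_4\Big(\frac{Z_1-Z_2}{\sqrt2}\Big)+\phi_8\Big(\frac{Z_1+Z_2-2Z_3}{\sqrt6}\Big)\Big\}.$$

Here $\phi_m$ is a bounded function whose Hermite expansion starts at degree $m$. Without groups, the three directions cost about $p$, $p^2$ and $p^4$ observations. With known groups, we cut the first direction into three pieces, and about $p$ observations suffice.

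Now hide the groups. The first direction may have equal entries, in which case it says nothing about the partition. But once the second is found, the rows of the resulting $p\times2$ matrix lie on three lines, and these identify the groups. The third direction is then free, and the total cost is $p^2$.

The paper makes two contributions.

1. We determine the exponent for known and for hidden groups, for every link. For hidden groups, the formula involves a new class of subspaces, which we call *concealed*. The estimator alternates tensor unfolding with row shrinkage. The lower bound shows that, at the level of exponents, row shrinkage extracts everything a hidden grouping offers.
2. We find all possible relations among the three exponents in dense models. With three or more groups, every ordered triple of integers at least two occurs. With two groups, the hidden and ungrouped exponents coincide.

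Section 2.1 reviews the model, Section 2.2 defines the estimator, and Section 2.3 states the results. Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

We write $P_S$ for the orthogonal projection onto a subspace $S$, and $P_A$ for the projection onto the column space of a matrix $A$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The Hermite tensors are defined by $\nabla_t^m e^{t^\top x-\|t\|^2/2}=e^{t^\top x-\|t\|^2/2}H_m(x-t)$.

### 2.1. A short review

Split $\mathbb R^d$ into $g$ coordinate blocks of dimensions $d_l\ge1$, with projections $P_1,\dots,P_g$. A *block vector* is a vector lying in one block. Let $G_1,\dots,G_g$ partition $\{1,\dots,p\}$, with $|G_l|=p_l$.

The matrix $B\in\mathbb R^{p\times d}$ satisfies $B^\top B=I_d$ and has at most $q\le p$ nonzero rows. Its row $b_s$ lies in block $l$ whenever $s\in G_l$. The predictor is $X\sim N(0,I_p)$, and $Y$ depends on $X$ only through $Z=B^\top X$. The law of $(Z,Y)$ is called the *link*.

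The target is $\operatorname{span}(B)$. It is the group-wise central mean subspace of [14, 20] when the conditional mean needs all $d$ indices. We compare three regimes.

- **K (known):** the partition is given.
- **H (hidden):** the partition exists but is not given.
- **U (ungrouped):** the block constraint on $B$ is dropped. This is regime K with $g=1$.

Sparsity enters through
$$\theta=\min\{2,\ \lim \log p/\log q\}\in[1,2].$$
We call the model *dense* if $\theta=1$.

The link is determined by the analytic function
$$F(u,\tau)=E\exp\{u\arctan Y+\tau^\top Z-\|\tau\|^2/2\},\qquad u\in\mathbb R,\ \tau\in\mathbb R^d.$$
Derivatives of $F$ are always taken in $\tau$. For a subspace $S\subseteq\mathbb R^d$, put
$$S^+=P_1S\oplus\dots\oplus P_gS,\qquad \mathcal D(S)=\operatorname{span}\{\nabla F(u,\tau):u\in\mathbb R,\ \tau\in S\}.$$
The first is the envelope of $S$ in the sense of [7]. The second consists of the directions that first moments reveal once $S$ is available.

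Call a pair $(i,j)\ne(0,0)$ *active* at $S$ if
$$\nabla^{i+j}F(u,\tau)[x_1,\dots,x_{i+j}]\ne0$$
for some $u\in\mathbb R$, $\tau\in S$, $x_1,\dots,x_i\in S^+\cap S^\perp$ and $x_{i+1},\dots,x_{i+j}\perp S^+$. For $S\ne\mathbb R^d$, define
$$k(S)=\min(i+j),\qquad k_\theta(S)=\min(i+\theta j),$$
with both minima taken over active pairs. Then $k(S)\le k_\theta(S)\le\theta k(S)$. Also, $k(S)\ge2$ if and only if $\mathcal D(S)\subseteq S$.

By Lemma A.1(a), $k(S)$ is the leap relative to $S$ defined in [3]. Its maximum over $S$ is the generative leap $k^*$.

### 2.2. Shrinkage tensor estimation

Fix constants $\kappa\ge2$ and $\epsilon>0$. Given $u\in\mathbb R$ and $t\in\mathbb R^p$, let $\hat T_m$ be the average of
$$\exp\{u\arctan Y+t^\top X-\|t\|^2/2\}\,H_m(X-t)\tag{2.1}$$
over a batch of $n_0=\lceil q^{(\kappa+\epsilon)/2}\rceil$ observations. Its mean is
$$T_m=B^{\otimes m}\nabla^mF(u,B^\top t).\tag{2.2}$$
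Every estimate below uses a fresh batch, and superscripts distinguish the batches. The operator $\operatorname{Top}_q$ keeps the $q$ longest rows of a matrix and sets the others to zero.

We maintain a matrix $V$, initially a single zero column, and run $d$ rounds. At the start of a round, let $v_s$ denote the rows of $V$ and put $J=\{s:v_s\ne0\}$.

**Shrink.** Draw standard normal vectors $\gamma$ and $\eta$, and form $w=\operatorname{diag}(\alpha)V\gamma$. Here $\alpha_s=0$ for $s\notin J$, and otherwise
$$\alpha_s=\eta_l\ \text{ for } s\in G_l\quad\text{(regimes K and U)},\qquad \alpha_s=\cos(\eta^\top v_s/\|v_s\|)\quad\text{(regime H)}.$$
Repeat this $d$ times independently, and collect the results as the columns of $W$.

**Tilt.** Draw standard normal $u\in\mathbb R$ and $\omega\in\mathbb R^d$, and set $t=W\omega$. Append $\operatorname{Top}_q(\hat T_1)$ to $V$.

**Unfold.** For each $(i,j)$ with $m=i+j\ge2$ and $i+\theta j\le\kappa$, do the following.

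1. If $\theta<2$ or $j=0$, put $J'=\{1,\dots,p\}$. Otherwise, let $J'$ consist of the indices occurring in some $j$-tuple $\mathbf s$ with
$$\langle\hat T_m^{(1)}[J^i,\mathbf s],\hat T_m^{(2)}[J^i,\mathbf s]\rangle>q^{-j-\epsilon/4}.$$
2. Put $J_h=J$ for $h\le i$ and $J_h=J'$ for $h>i$. Arrange the entries of $T_m$ indexed by $\{1,\dots,p\}\times J_2\times\dots\times J_m$ in a matrix $A$ with $p$ rows. Obtain $A_0$ by setting the rows outside $J_1$ to zero. Define $\hat A$ and $\hat A_0$ from $\hat T_m$ in the same way.
3. Let $\hat U$ hold $d$ leading left singular vectors of $\hat A_0^{(3)}\hat A_0^{(4)\top}$. Append $\operatorname{Top}_q(\hat A^{(5)}\hat A_0^{(6)\top}\hat U)$ to $V$.

**Definition 2.1.** After the last round, draw $d$ independent standard normal pairs $(u,\omega)$. For each pair, compute $\hat T_1$ at $t=V\omega$ from all the remaining observations. Let $\tilde B$ have these $d$ columns, and denote its rows by $\tilde b_s$. The *shrinkage tensor estimator* is
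$$\hat B=\operatorname{diag}(\hat\alpha)\tilde B,\qquad \hat\alpha_s=1\{\|\tilde b_s\|>\lambda_n\},\qquad\lambda_n=n^{-1/2}\log p.$$

The running time is polynomial in $n$ and $p$. The link is not an input, and in regime H neither are $g$ and the $d_l$.

Unfolding is due to Richard and Montanari [16]. Its sequential use, with the diagonal terms removed, follows [3]. The screening in step 1 adapts the idea of [9], and nonlinear maps of rows are familiar from message passing [12]. The form $\operatorname{diag}(\alpha)V$ comes from [20], where it removes variables. Here it also creates new directions.

### 2.3. Asymptotic theory

**Definition 2.2.** A subspace $S$ is *concealed* if $I_d$ is a finite sum of block-diagonal positive semidefinite matrices $\Sigma_c$, each satisfying
$$\Sigma_c\mathcal D(S)\subseteq S\qquad\text{and}\qquad\dim\{\Sigma_c\mathcal D(S)\}\le1.$$

One may think of $\Sigma_c$ as the second moment of a set of rows of $B$. The dimension condition says that the visible parts of these rows are parallel. The inclusion says that reweighting the whole set produces no direction outside $S$.

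With all maxima taken over subspaces $S\ne\mathbb R^d$, and an empty maximum equal to zero, define
$$\kappa_{\rm K}=2\vee\max_{S=S^+}\theta k(S),\qquad \kappa_{\rm H}=2\vee\max_{S\text{ concealed}}k_\theta(S),\qquad \kappa_{\rm U}=2\vee\max_S\theta k(S).$$
These numbers are finite by Lemma A.1(c). We write $\kappa_*$ for the exponent of the regime under consideration.

**Theorem 2.1.** *Assume conditions (A1)–(A3) of the Appendix. Let $\kappa\ge\kappa_*$ and $n\ge q^{\kappa/2+\epsilon}$. For every sequence of partitions and matrices $B$ in the model:*

1. *$\|P_{\hat B}-P_B\|_F=O_P(\sqrt{q/n}\,\log p)$.*
2. *If $\min_{b_s\ne0}\|b_s\|/\lambda_n\to\infty$, then $\hat B$ and $B$ have the same nonzero rows with probability tending to one, and $\|P_{\hat B}-P_B\|_F=O_P(\sqrt{q/n})$.*

For the converse, we use the two standard restricted models of computation. The first consists of low-degree polynomials [10]. In the second [6], an algorithm submits $[0,1]$-valued functions of one observation to an oracle $\operatorname{VSTAT}(n)$. If the function has mean $\mu$, the oracle may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

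**Theorem 2.2.** *Assume (A1)–(A3), $\kappa_*>2$ and $n\le q^{\kappa_*/2-\epsilon}$. There exist $\delta>0$, a prior on the unknown parameters of the regime, and a law $Q$ for one observation, with the following properties. Let $\mathbb P$ denote the law of the sample under the prior.*

1. *Let $f\in L^2(Q^n)$ be a polynomial of degree at most $q^\delta$ in the predictors, with coefficients depending arbitrarily on the responses. Uniformly in $f$,*
$$|E_{\mathbb P}f-E_{Q^n}f|\le o(1)\{\operatorname{var}_{Q^n}(f)\}^{1/2}.$$
*On the other hand, any consistent estimator of $\operatorname{span}(B)$ yields a consistent test of $Q^n$ against $\mathbb P$, at the cost of polynomial time and $q^{1+\epsilon'}$ further observations, for any $\epsilon'>0$.*
2. *Assume also (A4). There is a $\operatorname{VSTAT}(n)$ oracle against which every $p\times d$ estimator $\hat B$ using at most $\exp(q^\delta)$ queries satisfies $\|P_{\hat B}-P_B\|\to1$ in probability, even if it knows the link.*

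In this sense, the critical sample size is $q^{\kappa_*/2}$. The next result gives a simple test for concealment.

**Proposition 2.1.** *Suppose $\mathcal D(S)\subseteq S$. If the matrices $P_SP_lP_S$, $l=1,\dots,g$, commute, then $S$ is concealed. The converse holds when $\mathcal D(S)=S$.*

These matrices sum to $P_S$, so they always commute when $g=2$. This is the fact behind the classical theory of two subspaces [8], and it is what separates two groups from three.

**Theorem 2.3.** *Under (A1)–(A3), the following hold.*

1. *$\kappa_{\rm K}\le\kappa_{\rm H}\le\kappa_{\rm U}$.*
2. *If $g=2$, then $\kappa_{\rm U}\le\theta\kappa_{\rm H}$.*
3. *Let $g\ge3$, let the $d_l$ be arbitrary, and let $2\le k_1\le k_2\le k_3$ be integers. There is a link with a binary response and a smooth success probability for which*
$$(\kappa_{\rm K},\kappa_{\rm H},\kappa_{\rm U})=(\theta k_1,\ \max\{\theta k_1,k_2\},\ \theta k_3).$$
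*For $g=2$, the same holds whenever $k_2=k_3$.*

**Corollary 2.1.** *In dense models with $g\ge3$, the possible triples $(\kappa_{\rm K},\kappa_{\rm H},\kappa_{\rm U})$ are exactly the nondecreasing triples of integers at least two. With $g=2$, they are exactly those that also satisfy $\kappa_{\rm H}=\kappa_{\rm U}$.*

**Remarks.**

1. Regime U serves as the baseline. Its exponent agrees with [3] when $\theta=1$, and with [2] when $d=1$ and $\theta=2$.
2. The differences among the regimes are computational. Given unlimited time, $q^{1+\epsilon}$ observations suffice in all three. Indeed, the unit tensors of the form $B^{\otimes m}M$ have a $p^{-1}$-net of log-cardinality $O(q\log p)$. Maximizing a median-of-means estimate of $\langle T_m,\cdot\rangle$ over this net recovers $T_m$. By Lemma A.1(c), finitely many such tensors with $t=0$ determine $\operatorname{span}(B)$.
3. If every $d_l=1$, then under the condition of Theorem 2.1(2) the hidden groups of the relevant predictors are also recovered. The proof shows that the cosines between nonzero rows of an orthonormalized $\hat B$ converge uniformly to those for $B$. These limits are $\pm1$ within groups and $0$ between groups.

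## 3. Examples

The following exact calculations prove Theorem 2.3(3). Let $\phi_m$ be the trigonometric polynomial satisfying $E\phi_m(x+\xi)=\sin^m x$ for $\xi\sim N(0,1)$. It exists because this smoothing multiplies each Fourier mode by a positive constant.

Take an orthonormal basis $\beta_1,\dots,\beta_d$, orders $m_h\ge2$ and a small $c>0$. Let $Y\in\{0,1\}$ satisfy
$$P(Y=1\mid Z)=\tfrac12+c\sum_{h=1}^d\phi_{m_h}(\beta_h^\top Z).$$
Then $F(u,\tau)=c_0(u)+c_1(u)\sum_h\sin^{m_h}(\beta_h^\top\tau)$, where $c_1(u)\ne0$ for $u\ne0$.

If $\beta_h\notin S$, choose $x\perp S$ with $x^\top\beta_h\ne0$. Then $\nabla^{m_h}F(1,0)[x,\beta_h,\dots,\beta_h]\ne0$, so Lemma A.1(b) gives
$$\beta_h\notin S\ \Longrightarrow\ k(S)\le m_h.\tag{3.1}$$
In particular, (A2) holds. If $S$ is spanned by some of the $\beta_h$, direct differentiation gives $\mathcal D(S)=S$ and $k(S)=\min\{m_h:\beta_h\notin S\}$.

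**Example 3.1** ($g\ge3$). Choose coordinate vectors $e_1,e_2,e_3$ in three different blocks, and put
$$\beta_{d-2}=\frac{e_1+e_2+e_3}{\sqrt3},\qquad\beta_{d-1}=\frac{e_1-e_2}{\sqrt2},\qquad\beta_d=\frac{e_1+e_2-2e_3}{\sqrt6}.$$
Let the other $\beta_h$ be the remaining coordinate vectors. Set $m_h=k_1$ for $h\le d-2$, $m_{d-1}=k_2$ and $m_d=k_3$.

Write $S_1=\operatorname{span}(\beta_1,\dots,\beta_{d-2})$ and $S_2=\beta_d^\perp$. The leaps at $\{0\}$, $S_1$ and $S_2$ are $k_1$, $k_2$ and $k_3$. With (3.1), this gives $\kappa_{\rm U}=\theta k_3$. Since $S_1^+=\mathbb R^d$, no proper $S=S^+$ contains $S_1$, and hence $\kappa_{\rm K}=\theta k_1$.

The given basis of $S_1$ has disjoint supports, so $S_1$ is concealed by Proposition 2.1. So is $\{0\}$. The subspace $S_2$ is not. Indeed, on the plane spanned by $\beta_{d-2}$ and $\beta_{d-1}$, two of the matrices in the proposition act as $y_1y_1^\top$ and $y_2y_2^\top$, where $y_h=P_{S_2}e_h$. They do not commute, because $\|y_h\|^2=5/6$ and $y_1^\top y_2=-1/6$.

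Now let $S$ be proper and concealed. If $S\not\supseteq S_1$, then $k_\theta(S)\le\theta k_1$. Otherwise $S^+=\mathbb R^d$ and $\beta_{d-1}\notin S$, so $k_\theta(S)=k(S)\le k_2$. The two bounds are attained at $\{0\}$ and $S_1$. Therefore $\kappa_{\rm H}=\max\{\theta k_1,k_2\}$.

**Example 3.2** ($g=2$). Take $e_1$ and $e_2$ in different blocks, put $\beta_{d-1},\beta_d=(e_1\pm e_2)/\sqrt2$, and complete the basis as before. Set $m_h=k_1$ for $h<d$ and $m_d=k_2$. The hyperplane $\beta_d^\perp$ is concealed, has envelope $\mathbb R^d$ and has leap $k_2$. Every other proper subspace has leap at most $k_1$. The exponents are therefore $(\theta k_1,\max\{\theta k_1,k_2\},\theta k_2)$.

The table lists the critical sample sizes for $k_1=2$, $k_2=4$ and, with three groups, $k_3=8$.

| Model | Known | Hidden | Ungrouped |
|---|---|---|---|
| Three groups, $q=p$ | $p$ | $p^2$ | $p^4$ |
| Two groups, $q=p$ | $p$ | $p^2$ | $p^2$ |
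| Three groups, $q\le\sqrt p$ | $q^2$ | $q^2$ | $q^8$ |
| Two groups, $q\le\sqrt p$ | $q^2$ | $q^2$ | $q^4$ |

In the last row, two hidden groups do help, through variable selection. The first direction reveals the relevant predictors of both groups, and the remaining search takes place in $q$ dimensions. By Theorem 2.3(2), replacing the sample size by its square root is the largest possible gain of this kind.

## 4. Discussion

Theorem 2.2 is unconditional for the two classes it covers. As in [3], it is evidence of hardness for all polynomial-time methods, not a proof of it. We also do not claim that our estimator belongs to either class. The lower bounds concern the least favourable $B$, and particular matrices can be easier.

Unlike [20], we assume normal predictors with identity covariance. Our bounds also leave a factor $q^\epsilon$, which the upper bound of [3] avoids in the dense ungrouped case. The estimator is designed to attain the exponents, and we have not studied its finite-sample behaviour.

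## Appendix

We use the following conditions, with limits taken as $p\to\infty$.

- **(A1)** $X\sim N(0,I_p)$. The link, $g$ and the $d_l$ are fixed.
- **(A2)** There is no proper subspace $S$ such that $Y$ and $Z$ are independent given $P_SZ$.
- **(A3)** $\log p/\log q$ has a finite limit, and $\liminf p_l/p>0$ for each $l$.
- **(A4)** Given $Z=z$, the response has a density $\pi(y\mid z)$ with respect to a $\sigma$-finite measure, and $C_0=\int\sup_z\pi(y\mid z)\,dy<\infty$.

Condition (A2) makes the target the same in all three regimes. Condition (A4) holds for finite-valued responses, and for bounded regression functions with additive normal errors.

We repeatedly use the fact that a nonzero analytic function vanishes only on a null set. Consequently, the values of an analytic map into $\mathbb R^d$ at $d$ independent points with densities almost surely span the linear span of its range.

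**Lemma A.1.**

(a) *Let $\mu$ be a multi-index in orthonormal coordinates on $D^\perp$, and let $H_\mu$ be the corresponding Hermite polynomial. Then $E\{H_\mu(Z)\mid Y,P_DZ\}=0$ if and only if $\partial^\mu F$ vanishes on $\mathbb R\times D$.*

(b) *If $x\perp S$ and $\nabla^mF(u,0)[x,z_2,\dots,z_m]\ne0$, then $k(S)\le m$.*

(c) *$\mathcal D(\mathbb R^d)=\mathbb R^d$. Finitely many vectors of the form $\nabla^mF(u,0)[\,\cdot\,,z_2,\dots,z_m]$ span $\mathbb R^d$, and $\sup_Sk(S)<\infty$.*

*Proof.* For $\tau\in D$,
$$\partial^\mu F(u,\tau)=E\{e^{u\arctan Y+\tau^\top Z-\|\tau\|^2/2}H_\mu(Z)\}.$$
Uniqueness of Laplace transforms gives (a).

For (b), split each $z_h$ along $S$ and $S^\perp$. One of the resulting terms is nonzero. It is a derivative along $S$ of a derivative along $S^\perp$ of order between $1$ and $m$, so the latter cannot vanish on $\mathbb R\times S$.

For (c), suppose $F$ is constant along some $x\ne0$. Then the joint moment generating function factorizes, and $x^\top Z$ is independent of $(Y,P_{x^\perp}Z)$. This contradicts (A2), so $\mathcal D(\mathbb R^d)=\mathbb R^d$. By analyticity, the Taylor coefficients of $\nabla F$ at $\tau=0$ span $\mathbb R^d$, and hence finitely many of them do. Now apply (b). ∎

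Write $\xi\prec a$ if $\xi=O_P(q^\delta a)$ for every $\delta>0$. In the next two lemmas, $u$ and $t$ are deterministic and bounded, and $\Xi=\hat T_m-T_m$.

**Lemma A.2.**

(a) *Uniformly over polynomially many deterministic tensors $M$, we have $|\langle\Xi,M\rangle|\prec\|M\|_F/\sqrt{n_0}$.*

(b) *Let $\Xi_0$ be an $r_1\times r_2$ submatrix of an unfolding of $\Xi$, with $r_1\le n_0$. For any deterministic matrix $M$ of polynomial size with $r_2$ columns,*
$$\|\Xi_0M^\top\|\prec(\|M\|_F+\sqrt{r_1}\|M\|)/\sqrt{n_0}.$$

*Proof.* Let $\xi$ denote the tensor (2.1). For fixed $r\ge2$, a change of measure, the Cauchy–Schwarz inequality and Gaussian hypercontractivity give
$$E|\langle\xi,M\rangle|^r\le C\,E\{e^{(r-1)(t^\top X+\|t\|^2/2)}|\langle H_m(X),M\rangle|^r\}\le C_r\|M\|_F^r.\tag{A.1}$$
Part (a) follows from the Marcinkiewicz–Zygmund inequality and a union bound, with $r$ large.

For (b), we use Tropp's inequality [18]. For independent centred $a\times b$ matrices $S_i$,
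$$\Big(E\Big\|\sum S_i\Big\|^2\Big)^{1/2}\le\sqrt{Lv}+L\big(E\max_i\|S_i\|^2\big)^{1/2},$$
where $L=4(1+2\lceil\log(a+b)\rceil)$ and $v=\max\{\|\sum ES_iS_i^\top\|,\|\sum ES_i^\top S_i\|\}$.

Let $\xi_0$ be the centred submatrix of $\xi$. For unit vectors $x$ and $y$, (A.1) gives
$$E\|x^\top\xi_0M^\top\|^2\le C\|M\|_F^2,\qquad E\|\xi_0M^\top y\|^2\le Cr_1\|M\|^2.$$
It also bounds the $L^r$ norm of $\|\xi_0M^\top\|_F$ by $C_r\sqrt{r_1}\|M\|_F$. Thus $v\le C(\|M\|_F^2+r_1\|M\|^2)/n_0$. The second term in Tropp's inequality is at most $C_rLn_0^{1/r}\sqrt{r_1}\|M\|_F/n_0$. Use $r_1\le n_0$ and take $r$ large. ∎

By conditioning, Lemma A.2 also applies when $M$ is computed from other batches.

**Lemma A.3.** *Suppose $|J|=O(q)$. Then $\|\operatorname{Top}_q(\hat T_1)-T_1\|\prec\sqrt{q/n_0}$. For each pair $(i,j)$ in the unfolding step:*

(a) *The entries of $T_m$ indexed by $J^i\times\{1,\dots,p\}^j$, but not by $J^i\times(J')^j$, have Frobenius norm $o_P(1)$.*

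(b) *$\|(I-\hat U\hat U^\top)A_0\|=o_P(1)$.*

(c) *The appended matrix differs from $AA_0^\top\hat U$ by $o_P(1)$ in Frobenius norm.*

*Proof.* Suppose a matrix has at most $q$ nonzero rows, and each row is estimated within $e$. Applying $\operatorname{Top}_q$ to the estimate then gives Frobenius error at most $\sqrt{5q}\,e$. Indeed, a nonzero row can be discarded only in favour of an estimated zero row, so its length is at most $2e$. With Lemma A.2(a), this proves the first assertion.

Part (a) needs proof only when $\theta=2$ and $j\ge1$. In that case $n_0\ge q^{i/2+j+\epsilon/2}$. Put $\rho_{\mathbf s}=\|T_m[J^i,\mathbf s]\|_F^2$. By Lemma A.2(a), uniformly in $\mathbf s$, the screening statistic differs from $\rho_{\mathbf s}$ by
$$\prec\sqrt{\rho_{\mathbf s}/n_0}+q^{i/2}/n_0\le(\rho_{\mathbf s}q^{-j-\epsilon/2})^{1/2}+q^{-j-\epsilon/2}.$$
With probability tending to one, every selected tuple therefore has $\rho_{\mathbf s}>0$, and every other tuple has $\rho_{\mathbf s}\le2q^{-j-\epsilon/4}$. By (2.2), $\rho_{\mathbf s}>0$ only if all indices in $\mathbf s$ belong to nonzero rows of $B$. Hence $|J'|\le q$, and the squared norm in (a) is at most $2q^{-\epsilon/4}$.

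Put $r_1=|J_1|$ and $r_2=|J_2|\cdots|J_m|$. Whenever $j\ge1$, we have $|J'|\le q^{\theta+o(1)}$ with probability tending to one. Also $\kappa\ge2$, and $j\ge2$ if $i=0$. It follows that
$$\max(r_1,q)\le q^{\kappa/2+o(1)},\qquad \max(r_1,q)\,r_2\le q^{\kappa+o(1)}.\tag{A.2}$$

Lemma A.2 gives $\|\hat A_0\|_F\prec1+\sqrt{r_1r_2/n_0}$. Taking $M=I$ in its part (b) gives $\|\hat A_0\|\prec1+\sqrt{r_2/n_0}$. Apply that part again, with $M=\hat A_0^{(4)}$ and with $M=A_0$, to obtain
$$\|\hat A_0^{(3)}\hat A_0^{(4)\top}-A_0A_0^\top\|\prec\sqrt{r_1/n_0}+\sqrt{r_1r_2}/n_0.$$
By (A.2), the right side is at most $q^{-\epsilon/4+o(1)}$. Since $A_0$ has rank at most $d$, this proves (b).

For (c), the error before truncation is
$$(\hat A^{(5)}-A)\hat A_0^{(6)\top}\hat U+A(\hat A_0^{(6)}-A_0)^\top\hat U.$$
By Lemma A.2(a), the rows of the first term are uniformly $\prec n_0^{-1/2}+\sqrt{r_2}/n_0$. The second term has Frobenius norm $\prec n_0^{-1/2}$, because $A$ is bounded and has rank at most $d$. The truncation bound and (A.2) give (c). ∎

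The next lemma explains why concealed subspaces arise.

**Lemma A.4.** *Let $V$ be deterministic, with $\|V-B\Gamma\|_F\to0$ for a fixed matrix $\Gamma$, and put $D=\operatorname{span}(\Gamma)$. Along a subsequence, $B^\top W$ converges almost surely to a matrix whose column space is a nonrandom subspace $S\supseteq D$. In regimes K and U, $S=D^+$. In regime H, $S$ is concealed whenever $\mathcal D(S)\subseteq D$.*

*Proof.* With known groups, $B^\top w\to\sum_l\eta_lP_l\Gamma\gamma$, and these limits span $D^+$.

In regime H, we have $w_s=\varphi(v_s)$, where $\varphi(v)=\gamma^\top v\cos(\eta^\top v/\|v\|)$ and $\varphi(0)=0$. This function is Lipschitz, and $\varphi(cv)=c\varphi(v)$ for all real $c$.

The probability measures $d^{-1}\sum_{b_s\ne0}\|b_s\|^2\delta_{b_s/\|b_s\|}$ are supported on the compact set of unit block vectors. Along a subsequence, they converge to the law of a random block vector $b$ with $d\,E(bb^\top)=I_d$. Consequently,
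$$B^\top w=\sum_sb_s\varphi(\Gamma^\top b_s)+o(1)\longrightarrow d\,E\{b\,\varphi(\Gamma^\top b)\}.$$
The limit is analytic in $(\gamma,\eta)$. Let $S$ be the span of its values, so that $d$ independent draws span $S$ almost surely. Taking $\eta=0$ shows that $S\supseteq D$.

By the Stone–Weierstrass theorem, the functions $\cos(\eta^\top\cdot)$ span a dense subspace of the even continuous functions on the sphere. Hence
$$E\{P_{S^\perp}bb^\top\Gamma\,\chi(\Gamma^\top b/\|\Gamma^\top b\|)\}=0$$
for every even continuous $\chi$, and therefore for every even bounded measurable $\chi$. The integrand is read as zero when $\Gamma^\top b=0$.

Let $\mathcal L$ be the span of $P_Db$. It carries the same information as the span of $\Gamma^\top b$. Put $\Sigma=d\,E(bb^\top\mid\mathcal L)$. This matrix is block-diagonal and positive semidefinite, and it has mean $I_d$. The last display shows that $\Sigma D\subseteq S$ almost surely. Moreover,
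$$\dim(\Sigma D)=\operatorname{rank}(P_D\Sigma P_D)\le1.$$
In finite dimensions, the mean of a random vector is a convex combination of finitely many of its values, which may be chosen outside any null set. This gives the decomposition in Definition 2.2 with $D$ in place of $\mathcal D(S)$. The same decomposition works for any subspace of $D$. ∎

### Proof of Theorem 2.1

The rounds use a fixed number of batches, so they consume $o(n)$ observations.

*Step I: each round gains a dimension.* Let $\sigma_h$ denote the $h$th largest singular value. We show by induction that, after $h\le d$ rounds,
$$\|V\|=O_P(1),\qquad\|V-P_BV\|=o_P(1),\qquad1/\sigma_h(B^\top V)=O_P(1).\tag{A.3}$$
The number of columns of $V$ is fixed, and $|J|=O(q)$. The first two assertions thus follow from (2.2) and Lemma A.3.

Suppose the third fails at round $h$. Then $P\{\sigma_h(B^\top V)\le c_p\}$ stays bounded away from zero along a subsequence, for some $c_p\to0$. The round uses fresh data. By the induction hypothesis and compactness, the same failure therefore occurs for a deterministic sequence of inputs satisfying $\|V-B\Gamma\|_F\to0$, where $\operatorname{rank}\Gamma\ge h-1$.

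Failure is impossible if $\operatorname{rank}\Gamma\ge h$. So $D=\operatorname{span}(\Gamma)$ has dimension $h-1<d$. Take the subsequence and the subspace $S$ from Lemma A.4. Then $B^\top t$ converges to a vector $\tau$, and $(u,\tau)$ has a density on $\mathbb R\times S$.

Condition on the auxiliary normal draws. For almost every draw, we shall find a unit vector $x\perp D$, a constant $c>0$ and an appended matrix $V'$ with
$$P(\|x^\top B^\top V'\|\ge c)\to1.\tag{A.4}$$
This bounds $\sigma_h$ below, and dominated convergence then gives a contradiction.

Suppose first that $\mathcal D(S)\not\subseteq D$. Some unit $x\perp D$ has $x^\top\nabla F\not\equiv0$ on $\mathbb R\times S$. Then $x^\top B^\top T_1\to x^\top\nabla F(u,\tau)\ne0$ almost surely, and the tilting step gives (A.4).

Now suppose that $\mathcal D(S)\subseteq D$. Then $S\ne\mathbb R^d$ by Lemma A.1(c), and $k(S)\ge2$. Lemma A.4 and the definition of $\kappa_*$ give $k_\theta(S)\le\kappa$. Hence an active pair $(i,j)$ occurs in the unfolding step. Fix unit vectors $x_1,\dots,x_m$ that witness its activity. Almost surely,
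$$\Delta=\nabla^mF(u,\tau)[x_1,\dots,x_m]\ne0.$$

Restricting a column $w$ of $W$ to $G_l$ changes $B^\top w$ into $P_lB^\top w$. For $a\le i$, linear combinations of such restrictions therefore give a bounded vector $z_a$, supported on $J$, with $B^\top z_a\to x_a$. These vectors are used only in the analysis. For $a>i$, put $z_a=Bx_a$. Then $T_m[z_1,\dots,z_m]\to\Delta$.

Let $y=A^\top Bx_1$. Since $A=P_BA$, we have $A^\top z_1=y+o(1)$. Also $A_0^\top z_1=A^\top z_1+o_P(1)$. This holds with no error if $i\ge1$, and follows from Lemma A.3(a) if $i=0$.

By Lemma A.3(a) again, the inner product of $A_0^\top z_1$ with the restriction of $z_2\otimes\dots\otimes z_m$ to $J_2\times\dots\times J_m$ is $\Delta+o_P(1)$. So $\|y\|$ exceeds a positive constant with probability tending to one. The same holds for $\|A_0y\|$, because
$$\|y\|^2=z_1^\top A_0y+o_P(1)\le\|z_1\|\,\|A_0y\|+o_P(1).$$
Finally, Lemma A.3(b) gives
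$$\|x_1^\top B^\top AA_0^\top\hat U\|=\|\hat U^\top A_0y\|=\|A_0y\|+o_P(1).$$
Since $x_1\perp S$ and $S\supseteq D$, Lemma A.3(c) yields (A.4). This proves (A.3).

*Step II: rate and selection.* Write $\tilde B=B\Gamma+\Xi$, where the columns of $\Gamma$ are now the vectors $\nabla F(u,B^\top V\omega)$. By (A.3), we may again reduce to deterministic inputs for which $B^\top V$ converges, this time to a matrix of rank $d$. Lemma A.1(c) then shows that $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ are $O_P(1)$.

Condition on $V$ and the auxiliary draws. By (A.1), the projection of a column of $\Xi$ on any fixed unit vector has variance $O(1/n)$. In particular, its component in $\operatorname{span}(B,t)$ is $O_P(n^{-1/2})$. Given also the values of $(Y,B^\top X,t^\top X)$, the remaining component is centred normal, with covariance of norm $O_P(1/n)$. The longest row of $\Xi$ therefore has length
$$O_P(\sqrt{\log p/n})=o_P(\lambda_n).$$

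With probability tending to one, all irrelevant rows are removed, and every other row of $\hat B-B\Gamma$ has length at most $2\lambda_n$. Thus $\|\hat B\Gamma^{-1}-B\|_F=O_P(\sqrt q\,\lambda_n)$, which gives part 1.

Under the condition of part 2, no relevant row is removed, with probability tending to one. The error is then $\Xi$ restricted to at most $q$ fixed rows, and its Frobenius norm is $O_P(\sqrt{q/n})$. ∎

### Proof of Theorem 2.2

Write $\kappa=\kappa_*$, choose a proper subspace $S$ attaining it, and put $R=S^+$. Then $k_\theta(S)=\kappa>2$, so $\mathcal D(S)\subseteq S$. Regime U is covered by taking $g=1$ in regime K.

Steps III and IV follow the usual Hermite and second-moment arguments [3, 6, 10]. The new ingredient is the prior, whose rows are arranged so that the estimable directions do not reveal the rest.

*Step I: classes of rows.* We construct finitely many *classes*. Class $c$ consists of block vectors $b_{ch}\in R$ with probabilities $\pi_{ch}>0$ summing to one, and its mean is denoted by $\bar b_c$. We require that
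$$\sum_{c,h}\pi_{ch}b_{ch}b_{ch}^\top=P_R,\qquad \bar b_c\in S,\qquad P_{\mathcal D(S)}b_{ch}\ \text{does not depend on }h.\tag{A.5}$$
In regime K we have $R=S$. We take one-element classes from an orthonormal basis of $S$ consisting of block vectors.

In regime H, replace each $\Sigma_c$ in Definition 2.2 by $P_R\Sigma_cP_R$. The new matrices are block-diagonal, sum to $P_R$, and act on $\mathcal D(S)$ as before. Write $\Sigma_c=\sum_hz_hz_h^\top$ with block vectors $z_h\in R$.

Each $z_h\perp\mathcal D(S)$ gives a class $\{z_h,-z_h\}$ with equal probabilities. If other vectors remain, the dimension condition shows that they satisfy $P_{\mathcal D(S)}z_h=\gamma_hv$ for a common $v\in\mathcal D(S)$. Normalize $v$ so that $\sum\gamma_h^2=1$. The vectors $z_h/\gamma_h$, with probabilities $\gamma_h^2$, form a class with mean $\Sigma_cv/\|v\|^2\in S$. This proves (A.5).

Put $\bar O=\sum_c\bar b_c\bar b_c^\top$, and let $D$ be the kernel within $R$ of
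$$P_R-\bar O=\sum_{c,h}\pi_{ch}(b_{ch}-\bar b_c)(b_{ch}-\bar b_c)^\top.$$
By (A.5), $\mathcal D(S)\subseteq D$. Since $\bar O$ is the identity on $D$ and has range in $S$, we also have $D\subseteq S$. Finally, $\rho_0=\|\bar OP_{D^\perp}\|<1$.

*Step II: the prior.* Let $N=\lfloor c_0q\rfloor$, where $c_0>0$ is a small constant. We fill disjoint sets of rows independently, as follows.

- For each class $c$, take $\lfloor N\pi_{ch}\rfloor$ copies of $b_{ch}/\sqrt N$ for every $h$. Place all these vectors in a fixed set of rows, in uniformly random order.
- For each $(c,h)$, add one fixed row $(\pi_{ch}-\lfloor N\pi_{ch}\rfloor/N)^{1/2}b_{ch}$.
- Take an orthonormal basis of $R^\perp$ consisting of block vectors. For each basis vector $e$, reserve $N$ cells of $\lfloor c_0p/N\rfloor$ rows. In each cell, set one uniformly chosen row to $\pm e/\sqrt N$, with a fair sign.

All other rows are zero. Then $B^\top B=I_d$, and **$BP_D$ is nonrandom**. For small $c_0$, there are at most $q$ nonzero rows and fewer than $\min_lp_l$ reserved rows. In regime K, the reserved sets can be placed inside the given groups. In regime H, the zero rows can be labelled so that the groups have the required sizes.

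Let $B'$ be an independent copy of $B$, and put $O=B^\top B'$. This matrix is block-diagonal with respect to $R\oplus R^\perp$. Fix $0<\delta<\min\{1/8,\epsilon/(4\kappa)\}$.

The $R$ block of $O$ has mean $\bar O+O(1/N)$, and one transposition changes it by $O(1/N)$. We use the concentration inequality for permutations [15]. If a transposition changes a function of a uniform permutation of $N$ objects by at most $a$, then deviations from the mean larger than $x$ have probability at most $2\exp\{-x^2/(CNa^2)\}$.

The $R^\perp$ block is diagonal. Each diagonal entry is an average of $N$ independent symmetric variables in $\{0,\pm1\}$, with variance of order $q/p$. Bernstein's inequality bounds it by $C(\sqrt{x/p}+x/q)$ with probability at least $1-2e^{-x}$.

Since $\max(p^{-1/2},q^{-1})=q^{-\theta/2+o(1)}$, there is an event $\mathcal G$ with $P(\mathcal G^c)\le C\exp(-q^{2\delta})$ on which
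$$\|P_ROP_R-\bar O\|\le Cq^{-1/2+2\delta},\qquad\|P_{R^\perp}OP_{R^\perp}\|\le q^{-\theta/2+3\delta}.$$

Put $O_0=P_{D^\perp}OP_{D^\perp}$ and $\vartheta=q^{-1/2+4\delta}$, and fix $\rho\in(\rho_0,1)$. Let $\Pi_0,\Pi_1,\Pi_2$ project onto $S\cap D^\perp$, $R\cap S^\perp$ and $R^\perp$, respectively. Since $\bar O\Pi_1=0$, on $\mathcal G$ we have
$$\|O_0^\top x\|\le\{\rho_0+o(1)\}\|\Pi_0x\|+o(\vartheta)\|\Pi_1x\|+o(\vartheta^\theta)\|\Pi_2x\|.$$
The Cauchy–Schwarz inequality then gives, for large $p$,
$$O_0O_0^\top\preceq\rho^2(\Pi_0+\vartheta^2\Pi_1+\vartheta^{2\theta}\Pi_2).\tag{A.6}$$

*Step III: correlations between two models.* Under $Q$, let $X\sim N(0,I_p)$. Draw $Y$ from the link's conditional law given $P_DZ$, evaluated at $P_DB^\top X$. This law does not depend on the draw of $B$. Write $\mathsf P_B$ for the law of one observation given $B$.

The variable $\bar Y=(Y,P_DB^\top X)$ has the same law under $Q$ and every $\mathsf P_B$. Let $\tilde X$ be the component of $X$ orthogonal to $BD$. Under $Q$, it is standard normal and independent of $\bar Y$. With $h_m=H_m/\sqrt{m!}$, taken on the relevant subspace, define
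$$\zeta_m=E\{h_m(P_{D^\perp}Z)\mid\bar Y\},\qquad \ell_{B,m}=\langle B^{\otimes m}\zeta_m,h_m(\tilde X)\rangle.$$
Under $\mathsf P_B$, the conditional mean of $h_m(\tilde X)$ given $\bar Y$ is $B^{\otimes m}\zeta_m$. Hence $\sum_{m\le L}\ell_{B,m}$ represents expectation under $\mathsf P_B$ on polynomials of degree at most $L$ in $\tilde X$, with coefficients depending on $\bar Y$. Different degrees are orthogonal under $Q$, and
$$\chi_m:=E_Q(\ell_{B,m}\ell_{B',m})=E\langle\zeta_m,O_0^{\otimes m}\zeta_m\rangle,\qquad|\chi_m|\le E\|\zeta_m\|_F^2\le(m+1)^d.$$

Use an orthonormal basis adapted to $\Pi_0,\Pi_1,\Pi_2$. Consider an entry of $\zeta_m$, $m\ge1$, having $i$ indices in the range of $\Pi_1$ and $j$ in the range of $\Pi_2$. We claim that it vanishes if $i+\theta j<\kappa$.

If $(i,j)\ne(0,0)$, this pair is inactive. The corresponding derivative of $F$ then vanishes on $\mathbb R\times S$, as do its further derivatives along $S$. If $(i,j)=(0,0)$, all directions lie in $S$ and are orthogonal to $\mathcal D(S)$, so the derivative again vanishes there. Lemma A.1(a) proves the claim.

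Taking tensor powers in (A.6), we obtain $\|(O_0^\top)^{\otimes m}\zeta_m\|_F\le\rho^m\vartheta^\kappa\|\zeta_m\|_F$. Therefore
$$\sum_{m\ge1}|\chi_m|\le C\vartheta^\kappa=o(1/n)\quad\text{on }\mathcal G.\tag{A.7}$$

*Step IV: the two lower bounds.* Let $L=\lfloor q^\delta\rfloor$. By Step III and the Cauchy–Schwarz inequality, every $f$ in part 1 satisfies
$$|E_{\mathbb P}f-E_{Q^n}f|^2\le\operatorname{var}_{Q^n}(f)\ E_{B,B'}\sum_{1\le m_1+\dots+m_n\le L}\ \prod_{a=1}^n\chi_{m_a}.$$
On $\mathcal G$, the sum is at most $(1+C\vartheta^\kappa)^n-1=o(1)$. In every case it is at most $(n+1)^L2^{dL}$. Since $P(\mathcal G^c)\le C\exp(-q^{2\delta})$, the inequality in part 1 follows.

Under (A4), the likelihood ratio $L_B=d\mathsf P_B/dQ$ exists and satisfies $E_QL_B^2\le C_0$. Thus
$$\chi(B,B')=E_Q\{(L_B-1)(L_{B'}-1)\}=\sum_{m\ge1}\chi_m$$
is bounded in absolute value by $C_0$, and is $o(1/n)$ on $\mathcal G$.

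Fix a query with mean $\mu_0$ under $Q$ and mean $\mu_B$ under $\mathsf P_B$. Let $w$ be the prior probability of the event
$$\mathcal A=\Big\{\mu_B-\mu_0>\sqrt{\mu_0(1-\mu_0)/(2n)}\Big\}.$$
The Cauchy–Schwarz inequality gives
$$\frac{w^2}{2n}\le E\{1_{\mathcal A}(B)1_{\mathcal A}(B')\chi(B,B')\}\le o(w^2/n)+C_0P(\mathcal G^c).$$
Hence $w^2\le Cn\exp(-q^{2\delta})$. The same bound holds for the lower tail. Outside these two events,
$$|\mu_B-\mu_0|^2\le\{\mu_B(1-\mu_B)+|\mu_B-\mu_0|\}/(2n),$$
which makes $\mu_0$ a valid answer.

Let the oracle return $\mu_0$ whenever this is valid, and condition on the algorithm's own randomness. Apply a union bound to the queries it makes when all answers come from $Q$. With probability tending to one, its output equals a matrix that does not depend on $B$.

For fixed unit vectors $e\perp S$ and $x\in\mathbb R^p$, (A.6) gives
$$\{E(x^\top Be)^2\}^2\le E(e^\top Oe)^2\le\vartheta^2+P(\mathcal G^c)\to0.$$
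Therefore $\|P_{\hat B}Be\|\to0$ in probability, which proves part 2.

*Step V: from estimation to testing.* Given an estimator, orthonormalize it to obtain $\hat B$. Draw standard normal $u$ and $\omega$, and compute $\operatorname{Top}_q(\hat T_1)$ at $t=\hat B\omega$ from $q^{1+\epsilon'}$ further observations. Reject $Q$ if the distance of this vector from the nonrandom subspace $BD$ exceeds $1/\log p$.

Under $Q$, we have $T_1\in BD$. The first assertion of Lemma A.3 shows that the distance is $\prec q^{-\epsilon'/2}$.

Under $\mathbb P$, the distance differs from $\|P_{D^\perp}\nabla F(u,B^\top\hat B\omega)\|$ by the same order. If the estimator is consistent, $B^\top\hat B$ is asymptotically an orthogonal matrix. By Lemma A.1(c), this norm is then bounded away from zero in probability. The test is therefore consistent. ∎

### Proof of Proposition 2.1

Suppose the matrices commute, and let $v_1,\dots,v_r$ be a common orthonormal eigenbasis of $S$. Then $v_c^\top P_lv_{c'}=0$ for $c\ne c'$ and all $l$. The subspaces $\operatorname{span}(v_c)^+$ are therefore mutually orthogonal. Let $\Sigma_c$ project onto them, and put $\Sigma_0=I_d-\sum_{c\ge1}\Sigma_c$. These projections are block-diagonal, with $\Sigma_cS=\operatorname{span}(v_c)$ and $\Sigma_0S=\{0\}$. Hence $S$ is concealed.

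Conversely, suppose that $S=\mathcal D(S)$ is concealed. Each $\Sigma_c$ is symmetric and preserves $S$, so it commutes with $P_S$. It also commutes with every $P_l$. Thus $\Sigma_cS$, which has dimension at most one, is invariant under every $P_SP_lP_S$. These subspaces span $S$, so the matrices have a common eigenbasis. ∎

### Proof of Theorem 2.3

The inequality $\kappa_{\rm H}\le\kappa_{\rm U}$ follows from $k_\theta(S)\le\theta k(S)$.

If $\kappa_{\rm K}>2$, a subspace $S=S^+$ attaining it has $\mathcal D(S)\subseteq S$. Its projection commutes with every $P_l$, so it is concealed by Proposition 2.1. Since $k_\theta(S)=\theta k(S)$, we obtain $\kappa_{\rm K}\le\kappa_{\rm H}$. This inequality is trivial when $\kappa_{\rm K}=2$.

Now let $g=2$. We may assume $\kappa_{\rm U}>2$, and then a subspace $S$ attaining $\kappa_{\rm U}$ has $\mathcal D(S)\subseteq S$. The matrices $P_SP_1P_S$ and $P_S-P_SP_1P_S$ commute, so $S$ is concealed. Hence $\kappa_{\rm H}\ge k(S)=\kappa_{\rm U}/\theta$.

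Part 3 was proved in Section 3. Corollary 2.1 is the case $\theta=1$, in which all three exponents are integers. ∎
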